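\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\EL}{\mathcal{E}^{\mathrm{Lip}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{The oracle complexity of smooth variable inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inclusion $0\in F(x)+K(F(x))$, where $F\colon\RR^n\to\RR^m$ is convex and $L$-smooth with respect to a variable cone $K$, under the hypotheses of Bello Cruz, Bouza Allende and Lucambio P\'erez. For every $m\ge25$, the number of first-order oracle calls that an optimal deterministic method needs to reach residual $\varepsilon$, in the worst case over all $n$, is of exact order
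\[
1+\frac{L\rho^2}{\varepsilon}+m\log\Big(1+\frac{M^2\rho^2}{m\varepsilon^2}\Big).
\]
Here $\rho$ bounds the distance to a solution and $M$ bounds the Jacobian there. The upper bound holds for all $m$ and is attained by a Gaussian center of gravity method. For a constant cone, $O(1+\sqrt{L\rho^2/\varepsilon})$ calls suffice, so a variable order removes all the gain of Nesterov acceleration. The lower bound persists for maps with a Lipschitz Jacobian, up to a loss in the exponent of the first rate that is exponentially small in $m$.
\end{abstract}

\section{Introduction}

Let $C\subseteq\RR^n$ be nonempty, closed and convex, let $F\colon\RR^n\to\RR^m$, and let $K$ assign to each $y\in\RR^m$ a closed, convex and pointed cone $K(y)\subseteq\RR^m$. The variable inequalities problem is to
\begin{equation}\label{prob}
\text{find $x\in C$ with }\quad 0\in F(x)+K(F(x)).
\end{equation}
We write $S_*$ for its solution set and measure accuracy by the residual
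\[
r(x):=\dist\big(F(x),-K(F(x))\big).
\]
For constant $K$, problem \eqref{prob} is a system of conic inequalities. Subgradient methods for that case go back to Robinson \cite{Rob}; see also \cite{BL,DB}. Cones that vary with the outcome model preferences that depend on the current state \cite{Eich}.

Bello Cruz, Bouza Allende and Lucambio P\'erez \cite{BBL} introduced \eqref{prob} and proved the convergence of two projection methods, Algorithms $R$ and $S$. Their main hypotheses are that $F$ is $K$-convex and that the cone at a solution is contained in the cone at every other point of $C$. Their estimates for Algorithm $R$ give a best residual $O(N^{-1/2})$ after $N$ steps. This cannot be improved even for affine $F$ and $m=3$ (Example \ref{exR}). They end by pointing to more efficient variants as a topic for research.

They also observe that, under their hypotheses, \eqref{prob} has the same solutions as an inequality for a single unknown cone. One may therefore ask whether the variable order makes the problem any harder. For a constant cone and smooth $F$, accelerated level methods \cite{Lan,DLL} reach the residual $O(N^{-2})$.

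In this paper we determine the best possible rate. Assume the hypotheses of \cite{BBL}, and let $F$ be $L$-smooth with respect to $K$ (Definition \ref{smooth}; an $L$-Lipschitz Jacobian is enough). Suppose that a solution $x^*$ satisfies $\|x^*-x^0\|\le\rho$ and $\|F'(x^*)\|\le M$. We give a method, Algorithm $G$, whose best residual after $N$ oracle calls is at most
\begin{equation}\label{rate}
\frac{8L\rho^2}{N}+\frac{4M\rho}{\sqrt N}\,e^{-N/(4m)}.
\end{equation}
It uses neither $L$ nor $M$. We then prove three lower bounds for deterministic methods, in the worst case over $n$.
\begin{itemize}
\item For $m\ge25$, the first term of \eqref{rate} is optimal up to an absolute constant. This holds even if the method is told the whole map $K$ and the cone at the solutions.
\item For maps with an $L$-Lipschitz Jacobian and $m\ge2D+12$, where $D\ge1$, the worst-case residual is at least a constant times $L\rho^2N^{-1-1/(2^D-1)}$. This excludes the rate $N^{-2}$ for $m\ge16$, and it matches the first term once $m\ge14+2\log_2\log_2(2N)$.
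\item For $m\ge3$, the second term is optimal up to absolute constants in front and in the exponent, already for affine maps.
\end{itemize}

Algorithm $G$ combines known ideas. It is a center of gravity method \cite{Lev,New} for a Gaussian weight. Means of log-concave weights are used in a similar way in learning \cite{GNT}. The set $C$ is handled by an entropy projection with a constraint on the mean, as in exponential weights \cite{HEK}, and the potential is a Gaussian form of the entropic barrier \cite{BE}. Gladin \cite{Gla} gives a cutting-plane method for scalar problems that adapts to nearly low-dimensional gradients. What yields the additive bound \eqref{rate} is Lemma \ref{depth}: every cut is either deep or close to one $m$-dimensional subspace, which the method never has to find.

The lower bounds use resisting oracles \cite{NY}, smoothed maxima \cite{GN} and zero chains \cite{CDHS}. Acceleration is known to fail in some other settings, such as smoothness relative to the entropy \cite{AO}. Here the difficulty is to fit an arbitrarily long chain of convex constraints into a fixed number of components of one $K$-convex map.

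Section \ref{s2} collects the tools, and Section \ref{s3} discusses smoothness and constant cones. The algorithm is stated in Section \ref{s4} and analyzed in Section \ref{s5}. Section \ref{s6} proves the lower bounds, and Section \ref{s7} lists what remains open.

\section{Preliminaries}\label{s2}

Norms are Euclidean norms or the induced operator norms, unless marked otherwise. We write $P_C$ for the projection onto $C$, and $a\lesssim b$ if $a$ is at most an absolute constant times $b$. For a differentiable map $F$, put
\[
\Delta_F(z,x):=F(z)-F(x)-F'(x)(z-x).
\]
Let $\mathcal K$ be a closed convex cone with dual $\mathcal K^*=\{w:\la w,y\ra\ge0\ \forall y\in\mathcal K\}$, and let $y_+=P_{\mathcal K^*}(y)$. By Moreau's decomposition, $\|y_+\|=\dist(y,-\mathcal K)$ and $\la y_+,y\ra=\|y_+\|^2$. Moreover,
\begin{equation}\label{dual}
\la w,y\ra\le\|w\|\dist(y,-\mathcal K)\qquad(w\in\mathcal K^*).
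\end{equation}

Following \cite{BBL}, $F$ is \emph{$K$-convex} if
\[
\lambda F(x)+(1-\lambda)F(z)-F(x_\lambda)\in K(F(x_\lambda)),\qquad x_\lambda=\lambda x+(1-\lambda)z,
\]
for all $x,z$ and $\lambda\in[0,1]$. A matrix $U$ belongs to $\partial F(x)$ if $F(z)-F(x)-U(z-x)\in K(F(x))$ for all $z$. The map $K$ is \emph{closed} if its graph is closed. Algorithm $R$ is the iteration $x^{k+1}=P_{C\cap H(x^k,U^k)}(x^k)$, where $U^k\in\partial F(x^k)$ and
\[
H(x,U):=\{z:F(x)+U(z-x)\in-K(F(x))\}.
\]

\begin{proposition}[{\cite[Section 3]{BBL}}]\label{known}
If $\partial F(x)\ne\emptyset$ for all $x$, then $F$ is $K$-convex. If $F$ is $K$-convex and differentiable and $K$ is closed, then $\partial F(x)=\{F'(x)\}$ for all $x$.
\end{proposition}

\begin{theorem}[Gr\"unbaum's inequality; see \cite{LV}]\label{grun}
For a log-concave probability density on $\RR^n$, every closed halfspace that contains the mean has probability at least $1/e$.
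\end{theorem}

\begin{theorem}[\v Sid\'ak \cite{Sid}]\label{sidak}
If $(X_1,\dots,X_N)$ is a centered Gaussian vector and $t_1,\dots,t_N>0$, then $\Pr(|X_k|<t_k\text{ for all }k)\ge\prod_k\Pr(|X_k|<t_k)$.
\end{theorem}

Fix $x^0\in\RR^n$ and $s>0$, and let $\gamma$ be the Gaussian measure with mean $x^0$ and covariance $s^2I$. For a nonempty open convex set $Q$, define
\[
Z_Q(\xi):=\log\int_Qe^{\la\xi,z\ra}\,d\gamma(z),\qquad V_Q(x):=\sup_\xi\{\la\xi,x\ra-Z_Q(\xi)\}.
\]
We need the following standard properties.

\begin{lemma}\label{V}
\begin{itemize}
\item[i)] $V_Q(x)\ge\|x-x^0\|^2/(2s^2)$, with equality if $Q=\RR^n$.
\item[ii)] If $\nu\ll\gamma$ is a probability measure on $Q$ with mean $x$, then $V_Q(x)\le\int\log\frac{d\nu}{d\gamma}\,d\nu$.
\item[iii)] If $C\cap Q\ne\emptyset$, then $V_Q$ has a unique minimizer $\hat x$ on $C$. There is a vector $\xi$ such that $V_Q(\hat x)=\la\xi,\hat x\ra-Z_Q(\xi)$, that $\la\xi,x-\hat x\ra\ge0$ for all $x\in C$, and that $\hat x$ is the mean of the probability measure $e^{\la\xi,z\ra-Z_Q(\xi)}\mathbf 1_Q(z)\,d\gamma(z)$.
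\end{itemize}
\end{lemma}

\begin{proof}
Item i) follows from $Z_Q(\xi)\le Z_{\RR^n}(\xi)=\la\xi,x^0\ra+s^2\|\xi\|^2/2$. For ii), Jensen's inequality gives $Z_Q(\xi)\ge\la\xi,x\ra-\int\log\frac{d\nu}{d\gamma}\,d\nu$.

The gradient and Hessian of $Z_Q$ at $\xi$ are the mean and the positive definite covariance of the measure in iii). If $x\in Q$, then $Q$ contains a ball around $x$, so $Z_Q(\xi)-\la\xi,x\ra$ is coercive. The supremum defining $V_Q(x)$ is then attained at the unique $\xi$ with $\nabla Z_Q(\xi)=x$. Hence $V_Q$ is smooth and strictly convex on $Q$, with gradient $\xi$. If $x\notin Q$, some $\xi$ has $\la\xi,z-x\ra<0$ on $Q$, and its large multiples show that $V_Q(x)=+\infty$. Since $V_Q$ is lower semicontinuous and coercive, it has a unique minimizer on $C$. This point lies in $Q$, and the optimality condition gives iii).
\end{proof}

\section{On K-smoothness}\label{s3}

The descent inequality of scalar optimization has a direct counterpart for a variable order.

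\begin{definition}\label{smooth}
A continuously differentiable map $F$ is \emph{$L$-smooth} with respect to $K$ if
\[
\dist\big(\Delta_F(z,x),-K(F(x))\big)\le\tfrac L2\|z-x\|^2\qquad\text{for all }x,z\in\RR^n.
\]
\end{definition}

A map with an $L$-Lipschitz Jacobian is $L$-smooth with respect to every $K$. For comparison with what follows, we record the rate for a constant cone. For the orthant, this is essentially the accelerated Polyak minorant method of \cite{DLL}, and the same argument applies to any cone.

\begin{proposition}\label{const}
Let $K$ be constant, let $F$ be $K$-convex and $L$-smooth, and let $x^*\in S_*$. Take $v^0=x^0\in C$, put $\lambda_k=2/(k+2)$, and iterate
\[
y^k=(1-\lambda_k)x^k+\lambda_kv^k,\quad v^{k+1}=P_{C\cap H(y^k,F'(y^k))}(v^k),\quad x^{k+1}=(1-\lambda_k)x^k+\lambda_kv^{k+1}.
\]
Then $r(x^N)\le2L\|x^0-x^*\|^2/(N(N+1))$ for $N\ge1$.
\end{proposition}

\begin{proof}
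Every set onto which we project contains $x^*$, so $\sum_k\|v^{k+1}-v^k\|^2\le\|x^0-x^*\|^2$. The linearization of $F$ at $y^k$ sends $x^k$ into $F(x^k)-K$ and $v^{k+1}$ into $-K$. It therefore sends $x^{k+1}$ into $(1-\lambda_k)F(x^k)-K$. Since $\dist(\cdot,-K)$ is sublinear,
\[
r(x^{k+1})\le(1-\lambda_k)r(x^k)+\tfrac L2\lambda_k^2\|v^{k+1}-v^k\|^2.
\]
Multiply by $(k+1)(k+2)$ and sum.
\end{proof}

This proof adds elements of the cones at different points. We shall see that no other argument can give the same rate when the cones vary.

\section{The Algorithm}\label{s4}

The hypotheses of \cite{BBL} are $S_*\ne\emptyset$ and the following.

\medskip\noindent\textbf{Assumptions}
\begin{itemize}
\item[(A1)] $\partial F$ is locally bounded.
\item[(A2)] $F$ is $K$-convex.
\item[(A3)] $K$ is closed.
\item[(A4)] $K(F(x^*))\subseteq K(F(x))$ whenever $x^*\in S_*$ and $x\in C$.
\end{itemize}
All our lower-bound instances satisfy them. The rate of the algorithm needs only the following condition.
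\begin{itemize}
\item[(B)] $\partial F(x)\neq\emptyset$ for all $x\in C$, and some $x^*\in C$ has $F(x^*)\in-K(F(x))$ for all $x\in C$.
\end{itemize}
For differentiable $F$, (A2)--(A4) imply (B) for every $x^*\in S_*$.

\medskip\noindent\textbf{Algorithm $G$}

\smallskip\noindent\textbf{Initialization step.} Choose $x^0\in C$ and $s>0$, which determine $\gamma$. Put $Q_0=\RR^n$.

\smallskip\noindent\textbf{Iterative step.} If $r(x^k)=0$, stop. Otherwise take $U^k\in\partial F(x^k)$, let $F(x^k)_+$ be the projection of $F(x^k)$ onto $K(F(x^k))^*$, and set
\begin{gather*}
w^k=F(x^k)_+/r(x^k),\qquad g^k=(U^k)^{\top}w^k,\\
Q_{k+1}=\{z\in Q_k:\la g^k,z-x^k\ra<0\},\qquad x^{k+1}=\argmin_{x\in C}V_{Q_{k+1}}(x).
\end{gather*}

\begin{remark}
If $C=\RR^n$, then $x^k$ is the barycenter of $\gamma$ restricted to $Q_k$. Each step uses one value, one subgradient and one cone. It also requires Gaussian integrals over a polyhedron. We count oracle calls only and make no claim about the cost of these integrals.
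\end{remark}

\section{Convergence Analysis}\label{s5}

Throughout this section (B) holds, and $V_k:=V_{Q_k}$. Fix any matrix $A\in\RR^{m\times n}$ and put
\[
\omega(\delta):=\sup\big\{\dist\big(F(x^*+z)-F(x^*)-Az,\,-K(F(x))\big):\ \|z\|\le\delta,\ x\in C\big\}.
\]
The algorithm uses neither $A$ nor $\omega$.

\subsection{Properties of the Cuts}

\begin{lemma}\label{depth}
If $r(x^k)>0$, then for every $\delta\ge0$,
\[
\la g^k,x^k-x^*\ra\ge r(x^k)-\omega(\delta)+\delta\,\|g^k-A^\top w^k\|.
\]
\end{lemma}

\begin{proof}
The unit vector $w^k$ lies in $K(F(x^k))^*$ and satisfies $\la w^k,F(x^k)\ra=r(x^k)$. By (B), $\la w^k,F(x^*)\ra\le0$. For $\|z\|\le\delta$, the subgradient inclusion and \eqref{dual} give
\[
r(x^k)+\la g^k,x^*+z-x^k\ra\le\la w^k,F(x^*+z)\ra\le\la A^\top w^k,z\ra+\omega(\delta).
\]
Now maximize $\la g^k-A^\top w^k,z\ra$ over $\|z\|\le\delta$.
\end{proof}

Taking $\delta=0$ shows that $g^k\ne0$ and, by induction, that $x^*\in C\cap Q_{k+1}$. So Algorithm $G$ is well defined.

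\begin{lemma}\label{grow}
If $x^k$ is generated, then $V_k(x^k)\ge0.45\,k$.
\end{lemma}

\begin{proof}
The point $x^0$ minimizes $V_0$ on $C$, with value $0$. Let $\xi$ be given by Lemma \ref{V} iii) for $Q_k$. The measure there is log-concave with mean $x^k$, so it gives $Q_{k+1}$ mass at most $1-1/e$ by Theorem \ref{grun}. Hence $Z_{Q_{k+1}}(\xi)\le Z_{Q_k}(\xi)-0.45$, and
\[
V_{k+1}(x^{k+1})\ge\la\xi,x^{k+1}\ra-Z_{Q_{k+1}}(\xi)\ge\la\xi,x^k\ra-Z_{Q_k}(\xi)+0.45=V_k(x^k)+0.45.\qedhere
\]
\end{proof}

\begin{lemma}\label{cap}
Let $t>0$ and $\lambda\in(0,1]$, and let $\pi_t$ be the standard normal measure of $(-t,t)$. If $r(x^k)>\omega(ts)+ts\lambda\|A\|$ for all $k<N$, then
\[
V_N(x^N)\le\frac{\|x^*-x^0\|^2}{2s^2}+m\log\frac1\lambda+N\log\frac1{\pi_t}.
\]
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projector onto the range of $A^\top$, and put $B=I-(1-\lambda)P$. Then $\|B\|\le1$ and $\det B\ge\lambda^m$. Let $X$ be a centered Gaussian vector with covariance $s^2B^2$. The standard deviation of $\la g^k,X\ra$ is
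\[
s_k=s\|Bg^k\|\le s\lambda\|A\|+s\|g^k-A^\top w^k\|.
\]
Lemma \ref{depth} with $\delta=ts$ gives $\la g^k,x^k-x^*\ra\ge ts_k$. Hence $x^*+X\in Q_N$ on the event
\[
E=\{|\la g^k,X\ra|<ts_k\text{ for all }k<N\}.
\]
By Theorem \ref{sidak}, $\Pr(E)\ge\pi_t^N$. Let $\nu$ be the law of $x^*+X$ given $E$. Since $E$ is symmetric in $X$, the mean of $\nu$ is $x^*$. On $E$,
\[
\log\frac{d\nu}{d\gamma}(x^*+X)=\log\frac1{\Pr(E)\det B}+\frac{\|x^*-x^0+X\|^2-\|B^{-1}X\|^2}{2s^2}.
\]
We have $\|B^{-1}X\|\ge\|X\|$, and $\la x^*-x^0,X\ra$ has conditional mean zero. So Lemma \ref{V} ii) gives the stated bound for $V_N(x^*)$. Finally, $V_N(x^N)\le V_N(x^*)$.
\end{proof}

\subsection{The Rate of Algorithm G}

\begin{theorem}\label{upper}
Assume {\rm(B)}. Let $N\ge1$ and $\rho>0$, with $\|x^*-x^0\|\le\rho$, and run Algorithm $G$ with $s=2\rho/\sqrt N$. For every $A$, some iterate $x^k$ with $k<N$ satisfies
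\[
r(x^k)\le\omega\Big(\frac{4\rho}{\sqrt N}\Big)+\frac{4\rho\|A\|}{\sqrt N}\,e^{-N/(4m)}.
\]
In particular, the bound \eqref{rate} holds if $\|F'(x^*)\|\le M$ and either $F'$ is $L$-Lipschitz, or $F$ is $L$-smooth and {\rm(A4)} holds.
\end{theorem}

\begin{proof}
Suppose not. Apply Lemma \ref{cap} with $t=2$ and $\lambda=e^{-N/(4m)}$. Since $\log(1/\pi_2)<0.05$, Lemma \ref{grow} gives $0.45N\le(1/8+1/4+0.05)N$, which is false. For the last statement take $A=F'(x^*)$. In both cases $\omega(\delta)\le L\delta^2/2$.
\end{proof}

The same run adapts to less regular maps. If $F$ is only Lipschitz, $A=0$ gives the rate $O(N^{-1/2})$. If $F$ is differentiable at the single point $x^*$, the rate is $o(N^{-1/2})$.

\subsection{Convergence to the Nearest Solution}

Algorithm $S$ of \cite{BBL} converges to the solution nearest to $x^0$. Algorithm $G$ can retain this feature at a logarithmic cost. Under the hypotheses below, $S_*=C\cap\bigcap_{x\in C}H(x,F'(x))$ is closed and convex.

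\begin{theorem}\label{nearest}
Let $F$ be $L$-smooth, let $S_*\ne\emptyset$, and assume {\rm(A2)--(A4)}. Suppose that $x^*=P_{S_*}(x^0)$ satisfies $\|x^*-x^0\|\le\rho$ and $\|F'(x^*)\|\le M$, with $\rho>0$. Let $N\ge2(m\log N+4)$ and $s=2\rho/\sqrt N$. Then one of the first $N$ iterates has residual at most
\[
\varepsilon_N:=\big(4L\rho^2\log N+2M\rho\sqrt{2\log N}\big)/N.
\]
The first such iterate $\hat x^N$ satisfies
\[
\|\hat x^N-x^0\|^2\le\|x^*-x^0\|^2+4\rho^2(m\log N+4)/N,
\]
and $\hat x^N\to x^*$ as $N\to\infty$.
\end{theorem}

\begin{proof}
Take $A=F'(x^*)$, $t=\sqrt{2\log N}$ and $\lambda=N^{-1/2}$. Then $\omega(ts)+ts\lambda\|A\|\le\varepsilon_N$. Also $\pi_t\ge1-e^{-t^2/2}=1-1/N$, so $N\log(1/\pi_t)\le2$. If $k\le N$ and all residuals before $x^k$ exceed $\varepsilon_N$, Lemma \ref{cap} gives
\[
V_k(x^k)\le\frac{\|x^*-x^0\|^2}{2s^2}+\frac{m\log N+4}{2}\le\frac{3N}8.
\]
By Lemma \ref{grow}, $k=N$ is impossible. So $\hat x^N$ exists, and Lemma \ref{V} i) gives the distance estimate. Since $r(\hat x^N)\to0$, the continuity of $F$ and (A3) place every cluster point in $S_*$. By the distance estimate, every cluster point equals $x^*$.
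\end{proof}

\section{Lower Bounds}\label{s6}

Fix $m$ and $L,M,\rho>0$. An \emph{instance} consists of data $(n,C,x^0,F,K)$ such that $x^0\in C$, (A1)--(A4) hold, $F$ is $L$-smooth, and some $x^*\in S_*$ has $\|x^*-x^0\|\le\rho$ and $\|F'(x^*)\|\le M$. A deterministic method knows $n$, $C$, $x^0$ and the parameters. It makes $N$ adaptive calls to an oracle that returns $F(x)$, $F'(x)$ and the whole cone $K(F(x))$ at any $x\in\RR^n$. It then outputs a point of $C$.

Let $\EE_N$ be the infimum, over all methods, of the worst-case residual of the output. Define $\EL_N$ in the same way for instances whose Jacobian is $L$-Lipschitz. Then $\EL_N\le\EE_N$, and $\EE_N$ is at most \eqref{rate} by Theorem \ref{upper}.

\begin{theorem}\label{lower}
There is an absolute constant $c\in(0,1]$ such that the following hold for all $N\ge1$.
\begin{itemize}
\item[i)] If $m\ge3$, then $\EL_N\ge\dfrac{M\rho}{4\sqrt N}\,e^{-5N/m}$.
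\item[ii)] If $D\ge1$ is an integer and $m\ge2D+12$, then $\EL_N\ge cL\rho^2N^{-1-1/(2^D-1)}$.
\item[iii)] If $m\ge25$, then $\EE_N\ge cL\rho^2/N$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{complexity}
For $m\ge25$ and $\varepsilon>0$, the least $N\ge1$ with $\EE_N\le\varepsilon$ equals
\[
1+\frac{L\rho^2}\varepsilon+m\log\Big(1+\frac{M^2\rho^2}{m\varepsilon^2}\Big)
\]
up to absolute constant factors.
\end{corollary}

\begin{proof}
Put $a=M^2\rho^2/(m\varepsilon^2)$ and $x=N/m$. The first term of \eqref{rate} is at most $\varepsilon/2$ if $N\ge16L\rho^2/\varepsilon$. The second is at most $\varepsilon/2$ if $xe^{x/2}\ge64a$. This holds for $x\ge64\log(1+a)$, because $xe^{x/2}\ge2(e^{x/2}-1)$.

Conversely, let $\EE_N\le\varepsilon$. Item iii) gives $N\ge cL\rho^2/\varepsilon$. Item i) gives $a/16\le xe^{10x}\le e^{11x}-1$, so $176x\ge\log(1+a)$.
\end{proof}

In the proof of Theorem \ref{lower}, $C=\RR^n$ and $x^0=0$.

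\subsection{Building a Variable Order}

Let $\Phi\colon\RR^n\to\RR^{m-1}$ have an $L_0$-Lipschitz Jacobian. Let $(O_i,w_i)_{i\in I}$ be any family of open sets $O_i\subseteq\RR^{m-1}$ and continuous maps $w_i\colon O_i\to\RR^{m-1}$. Call $w_i(\Phi(x))$ \emph{active at $x$} if $\Phi(x)\in O_i$. Let $S_0$ be the set of points $x$ such that $\la w,\Phi(x)\ra\le0$ for every $w$ active at $x$.

\begin{lemma}\label{build}
Suppose that $x^*\in S_0$ and that
\begin{itemize}
\item[a)] $\la w,\Delta_\Phi(z,x)\ra\ge0$ for all $x,z$ and all $w$ active at $x$;
\item[b)] a vector that is active at some point is active at every point of $S_0$.
\end{itemize}
For $\eta>0$ and $b\ge L_0\|x^*\|^2/2+\|\Phi(x^*)\|$, put
\begin{align*}
F(x)&=\big(\Phi(x),\ \eta(L_0\|x\|^2/2-b)\big),\\
K(y,y_m)&=\big\{(d,d_m):\ d_m\ge\eta\|d\|,\ \ \la w_i(y),d\ra\ge0\text{ whenever }y\in O_i\big\}.
\end{align*}
Then {\rm(A1)--(A4)} hold with $C=\RR^n$, and $x^*\in S_*$. Moreover, $\|w\|\,r(x)\ge\la w,\Phi(x)\ra$ for every $w$ active at $x$.
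\end{lemma}

\begin{proof}
The cones are closed, convex and pointed. The map $K$ is closed because each $O_i$ is open and each $w_i$ is continuous. By a) and the bound $\|\Delta_\Phi(z,x)\|\le L_0\|z-x\|^2/2$, we have $F'(x)\in\partial F(x)$. So Proposition \ref{known} gives (A2) and (A1). Since $S_*\subseteq S_0$, b) gives (A4). The choice of $b$ gives $x^*\in S_*$. The last claim is \eqref{dual} for the vector $(w,0)$.
\end{proof}

\begin{example}\label{exR}
Let $N\ge1$ and choose $\varphi\in(0,\pi/4)$ with $\sin^22\varphi=1/(N+1)$. In $\RR^2$, put
\[
\Phi(x)=x,\qquad w_\pm=(\sin\varphi,\pm\cos\varphi),\qquad x^k=(\cos2\varphi)^k\big(\cos\varphi,(-1)^k\sin\varphi\big)\quad(0\le k\le N).
\]
Let $O_+$ be the plane without the points $x^k$ with $k$ odd, and $O_-$ the plane without those with $k$ even. Lemma \ref{build} applies with $x^*=0$, $L_0=0$ and $\eta=b=1$. Started at this $x^0$, Algorithm $R$ projects alternately onto the halfplanes $\la w_\pm,z\ra\le0$ and generates the points $x^k$. Thus
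\[
r(x^k)\ge(\cos2\varphi)^k\sin2\varphi\ge\big(e(N+1)\big)^{-1/2}\qquad(k\le N).
\]
On the same instance, Algorithm $G$ reaches the residual $4e^{-N/12}/\sqrt N$.
\end{example}

\begin{proof}[Proof of Theorem \ref{lower} i)]
We adapt the classical bisection adversary \cite{NY}. Put $n=\min\{N+1,m-2\}$, $a=\rho/\sqrt n$ and $\Phi(x)=M(x,a,0,\dots,0)$. Take $L_0=0$, $\eta=1$ and $b=2M\rho$. Let $x^1,\dots,x^N$ be the queries and $x^{N+1}$ the output. We maintain intervals $I_1,\dots,I_n$, initially equal to $[-a,a]$.

When $x^k$ arrives, take $i\equiv k\pmod n$. Replace $I_i$ by its last quarter if $x^k_i$ is at most its midpoint, and by its first quarter otherwise. Let $\beta$ be the newly created endpoint. There is a vector $w_k$ with $\|w_k\|\le\sqrt2$ such that $\la w_k,\Phi(x)\ra=\pm M(x_i-\beta)$ is nonpositive for $x_i\in I_i$ and is at least $M|I_i|$ at $x^k$. Put $O_k=\RR^{m-1}\setminus\{\Phi(x^j):j<k\}$.

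The cone at $x^k$ involves only $w_1,\dots,w_k$, so the oracle can answer as the run proceeds. If $j$ is the first index with $x^j=x^k$, then $w_j$ is active at $x^k$ and violated there. At every point other than the $x^k$, all the vectors are active. So Lemma \ref{build} applies with any $x^*$ in the final box, and $\|x^*\|\le\rho$. Each interval is cut at most $\lceil(N+1)/n\rceil\le1+N/(m-2)$ times. Therefore
\[
r(x^{N+1})\ge\sqrt2\,Ma\,4^{-1-N/(m-2)}\ge\frac{M\rho}{4\sqrt N}\,e^{-5N/m}.\qedhere
\]
\end{proof}

\subsection{A Long Chain in Few Components}

For ii) and iii) we start from convex functions $h_k$ that are positive until the first $k$ coordinates are large. At each point, $\Phi$ displays only those $h_k$ that reveal at most four new coordinates. These functions share four components of $\Phi$, which are therefore not convex. Further components, called a separator, restore convexity for the combination that is active at the point.

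Put $T=4N$. For $z\in\RR^{T+1}$, write $\zeta=z_{T+1}/\sqrt T$ and $\bar z=(z_1,\dots,z_T,\zeta)$. Define $z^*$ by $\bar z^*=(6,\dots,6)$, so that $\|z^*\|^2=72T$. Fix two $C^\infty$ functions $\chi,\phi\colon\RR\to[0,1]$. The function $\chi$ is nondecreasing, equals $0$ on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. The function $\phi$ equals $1$ on $[-\frac23,\frac23]$ and is supported in $[-\frac34,\frac34]$.

\paragraph{Convex functions.} Put
\[
b_0=\max\{0,\|\bar z\|_\infty-7\},\qquad b_k=\max\Big\{b_0,\max_{t\le\min\{k,T+1\}}(5-\bar z_t)\Big\}\quad(k\ge1),\qquad b_*=\|\bar z-\bar z^*\|_\infty.
\]
These functions are convex and $1$-Lipschitz. For each of them let $h(z)=\min_{z'}\{b(z')+\|z'-z\|^2\}$ be its Moreau envelope, with the same subscript. Then $h$ is convex, $b-\frac14\le h\le b$, $\|\nabla h\|\le1$, and $\nabla h$ is $2$-Lipschitz. The envelopes inherit the inequalities
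\begin{equation}\label{order}
0\le h_0\le h_k\le h_*\le h_0+13.
\end{equation}
Put $\tau=\chi(\zeta-2)$, $u=1-\chi(\zeta-3)$ and $v=\chi(4h_*-1)$. If $v<1$, then $b_*<\frac34$. Hence
\begin{equation}\label{near}
v(z)<1\quad\Longrightarrow\quad\zeta>5,\quad u(z)=0,\quad h_k(z)=0\text{ for all }k\ge0.
\end{equation}

\paragraph{Counters.} Put
\[
p=\sum_{t=1}^T\chi(z_t-2),\qquad q=4+\sum_{t=1}^T\big[\chi(z_t-1)-\chi(z_t-2)\big].
\]
Then $0\le p\le T$ and $4\le q\le2T$. A nonnegative function $g$ on $\RR$ satisfies $(g')^2\le2\|g''\|_\infty\,g$. Apply this to each bracket, and note that $\chi'(z_t-1)\chi'(z_t-2)=0$. We obtain
\begin{equation}\label{counter}
\|\nabla p\|\le\|\nabla q\|\lesssim\sqrt q,\qquad\|\nabla^2p\|+\|\nabla^2q\|\lesssim1.
\end{equation}

\paragraph{Cells.} For a pair $\alpha=(j,i)$ of nonnegative integers, put
\[
\theta_\alpha=\phi\big(\log_2(q/4)-j\big)\,\phi\big(2^{-j}p-i\big),\qquad k_\alpha=2^j(i+1).
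\]
Call $\alpha$ a \emph{cell} if $\theta_\alpha$, as a function of $z$, is not identically zero. There are finitely many cells. The \emph{core} $\Omega_\alpha$ is the open set of pairs $(p,q)\in\RR\times(0,\infty)$ for which both arguments of $\phi$ lie in $(-\frac23,\frac23)$. For every $z$, the pair $(p(z),q(z))$ lies in the core of some cell. On $\supp\theta_\alpha$,
\begin{equation}\label{cell}
2^{j+1}\le q\le2^{j+3},\qquad|p-2^ji|\le\tfrac34\,2^j,\qquad p<k_\alpha\le p+q.
\end{equation}
By \eqref{counter} and \eqref{cell}, the first and second derivatives of $\theta_\alpha$ are $\lesssim1$.

Give the cells four \emph{colors} according to the parities of $j$ and $i$. Let $\alpha=(j,i)$ and $\beta$ be distinct cells of one color, with $z'\in\supp\theta_\alpha$ and $z\in\supp\theta_\beta$. Then
\begin{equation}\label{apart}
\Big|\log_2\frac{q(z)}{q(z')}\Big|\ge\frac12,\qquad\text{or}\qquad\beta\text{ has the same $j$ and }|p(z)-p(z')|\ge2^{j-1}.
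\end{equation}
In particular, cells of one color have disjoint supports. For each color $\kappa\in\{1,2,3,4\}$, define
\[
\psi_\kappa=h_0+13v+u\sum_{\beta\text{ of color }\kappa}\theta_\beta\,(h_{k_\beta}-h_0-13).
\]
Define also
\[
\psi_*=h_*+(1-\chi(\zeta-1))(h_0+13-h_*).
\]
By \eqref{order}, all factors in these products are bounded and have bounded Lipschitz gradients. Near any point, at most one term of the sum is nonzero. Hence the gradients of $p,q,\tau,\psi_*,\psi_1,\dots,\psi_4$ have Lipschitz constants $\lesssim1$.

\begin{definition}
A \emph{separator} of dimension $d$ and size $\Lambda\ge1$ consists of a smooth map $\Theta\colon\RR\times(0,\infty)\to\RR^d$ and continuous maps $a_\alpha\colon\Omega_\alpha\to\RR^d$ with the following properties. The map $z\mapsto u(z)\Theta(p(z),q(z))$ has a Lipschitz Jacobian. Whenever $(p(z'),q(z'))\in\Omega_\alpha$, the vector $a=a_\alpha(p(z'),q(z'))$ has norm $\lesssim\Lambda$, and the function $\sigma_{\alpha,z'}(z)=\la a,\Theta(p(z),q(z))\ra$ satisfies
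\[
\sigma_{\alpha,z'}\ge0,\qquad\sigma_{\alpha,z'}(z')=0,\qquad\sigma_{\alpha,z'}\ge13\,\theta_\beta\quad\text{for each $\beta\ne\alpha$ of the color of $\alpha$}.
\]
\end{definition}

Given a separator with $d\le m-9$, put
\[
\Phi=\big(p,\ q,\ \tau,\ \psi_*,\ \psi_1,\dots,\psi_4,\ u\,\Theta(p,q)\big),
\]
padded with zeros to length $m-1$. Let $w_*$ be the coordinate vector that selects $\psi_*$. If $\alpha$ has color $\kappa$ and $(p(z'),q(z'))\in\Omega_\alpha$, let $w_{\alpha,z'}$ have entry $1$ at $\psi_\kappa$, entries $a_\alpha(p(z'),q(z'))$ at $u\Theta$, and zeros elsewhere. Thus
\[
\la w_{\alpha,z'},\Phi\ra=\psi_\kappa+u\,\sigma_{\alpha,z'},\qquad\|w_{\alpha,z'}\|\lesssim\Lambda.
\]
The vectors active at $z$ are given by three rules.
\begin{itemize}
\item[(R1)] If $\tau(z)<1$ and $(p(z),q(z))\in\Omega_\alpha$, then $w_{\alpha,z}$ is active.
\item[(R2)] If $\tau(z)>0$, then $w_*$ is active.
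\item[(R3)] If $\psi_*(z)<\frac14$, then all the vectors $w_{\alpha,z'}$ are active.
\end{itemize}
These are open conditions on the value $\Phi(z)$, and each vector depends continuously on that value. So the rules define a family $(O_i,w_i)$.

\begin{lemma}\label{valid}
Conditions {\rm a)} and {\rm b)} of Lemma \ref{build} hold, $z^*\in S_0$, and $\Phi'(z^*)=0$. If $\tau(z)<1$, then some $w_{\alpha,z}$ is active at $z$ and satisfies $\la w_{\alpha,z},\Phi(z)\ra\ge1$.
\end{lemma}

\begin{proof}
Let $f=\la w_{\alpha,z'},\Phi\ra$. We claim that $f\ge h_{k_\alpha}$ everywhere. Where $v<1$, \eqref{near} gives $f=13v\ge0=h_{k_\alpha}$. Where $v=1$, at most one term of $\psi_\kappa$ with $\beta\ne\alpha$ is nonzero, and it is at least $-13u\theta_\beta\ge-u\sigma_{\alpha,z'}$. Therefore
\[
f\ge(1-u\theta_\alpha)(h_0+13)+u\theta_\alpha h_{k_\alpha}\ge h_{k_\alpha}.
\]
Equality holds wherever the vector is active. Indeed, under (R1) we have $u=v=\theta_\alpha=1$ and $\sigma_{\alpha,z}(z)=0$. Under (R3) we have $h_*\le\psi_*<\frac14$, so $v=0$ and $f=0=h_{k_\alpha}$. Likewise $\psi_*\ge h_*$, with equality under (R2). A differentiable function that touches a convex minorant lies above its tangent at the point of contact. This proves a).

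Let $\tau(z)<1$, and choose $\alpha$ with $(p(z),q(z))\in\Omega_\alpha$. If $k_\alpha\le T$, then $p<k_\alpha$ forces $z_t<3$ for some $t\le k_\alpha$. If $k_\alpha>T$, we use $\zeta<3$. In both cases $h_{k_\alpha}(z)\ge2-\frac14\ge1$.

Hence a point of $S_0$ has $\tau=1$, and then $\psi_*\le0$ by (R2). So all the vectors are active there, which is b). Near $z^*$, the functions $p,q,\tau$ are constant and $u=v=h_0=0$. Also $\psi_*$ attains its minimum value $0$ at $z^*$. Thus $z^*\in S_0$ and $\Phi'(z^*)=0$.
\end{proof}

\begin{lemma}\label{chain}
Let $0\le k\le T-4$, and suppose that $z_t=0$ for all $t>k$. Then $\partial\Phi(z)/\partial z_t=0$ for all $t>k+4$.
\end{lemma}

\begin{proof}
Near $z$ we have $\tau=0$, $u=v=1$ and $\psi_*=h_0+13$, and the counters do not depend on the coordinates beyond $k$. If $z\in\supp\theta_\beta$, then \eqref{cell} gives
\[
k_\beta\le p(z)+q(z)=4+\sum_{t=1}^T\chi(z_t-1)\le k+4.
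\]
For $t>k+4$, the functions $h_0$ and $h_{k_\beta}$ are even in $z_t$. So their derivatives in $z_t$ vanish at $z$.
\end{proof}

Let $n=5N+2$, and let $J$ be a $(T+1)\times n$ matrix with orthonormal rows. Let $L_0$ be a Lipschitz constant of $\Phi'$. By Lemma \ref{valid}, we may apply Lemma \ref{build} to $x\mapsto\Phi(Jx)$, with $x^*=J^\top z^*$ and $b=L_0\|z^*\|^2/2+\|\Phi(z^*)\|$. Call the result $(F_J,K)$. The map $K$, the value $F_J(x^*)$ and the last component of $F_J$ do not depend on $J$. Moreover,
\begin{equation}\label{sol}
\|x^*\|^2=288N,\qquad\|F_J'(x^*)\|=\eta L_0\|x^*\|.
\end{equation}

\begin{proposition}\label{resist}
For every $\eta>0$ and every deterministic method with $N$ calls, there is a matrix $J$ for which the output on $(F_J,K)$ has residual $\gtrsim1/\Lambda$.
\end{proposition}

\begin{proof}
When the query $x^k$ arrives, $1\le k\le N$, choose rows $4k-3,\dots,4k$ of $J$ orthonormal and orthogonal to the earlier rows and to $x^1,\dots,x^k$. When the output $x^{N+1}$ arrives, choose the last row orthogonal to all other rows and to $x^1,\dots,x^{N+1}$. The dimension $n$ is large enough for this.

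The vector $Jx^k$ vanishes beyond coordinate $4(k-1)$. By Lemma \ref{chain}, the answer at $x^k$ depends only on the first $4k$ rows, so it can be given in time. Finally, $\tau(Jx^{N+1})=0$, and Lemmas \ref{valid} and \ref{build} bound the residual from below.
\end{proof}

We now rescale. Suppose that, for all small $\eta$ and all $J$, the map $F_J$ is $L_1$-smooth with $L_1$ an absolute constant. Put $\lambda=\rho/\sqrt{288N}$ and $\mu=L\lambda^2/L_1$. Replace $F_J$ by $\mu F_J(\cdot/\lambda)$ and $K$ by $K(\cdot/\mu)$. By \eqref{sol}, for small $\eta$ these are instances with parameters $L,M,\rho$. Residuals are multiplied by $\mu$, so
\begin{equation}\label{reduce}
\EE_N\gtrsim\frac{L\rho^2}{\Lambda N}.
\end{equation}
If $F_J'$ is $L_1$-Lipschitz, the same bound holds for $\EL_N$. It remains to construct separators.

\subsection{A Separator for Lipschitz Jacobians}

The first separator winds the counter $p$ around $D$ circles. The radius of each circle is roughly the square of the previous one.

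\begin{proof}[Proof of Theorem \ref{lower} ii)]
Put
\[
\Lambda=(2T)^{1/(2^D-1)},\qquad T_l=\min\{4^l\Lambda^{2^l-1},2T\}\quad(0\le l\le D),\qquad\chi_l=1-\chi(q/T_l-8).
\]
Then $T_0=1$ and $T_D=2T$. Let $\Theta$ have the $2D+3$ components
\[
T,\qquad q,\qquad\log q,\qquad2^{-l}T_l\,\chi_l\cos(p/T_l),\qquad2^{-l}T_l\,\chi_l\sin(p/T_l)\qquad(1\le l\le D).
\]

We first bound the derivatives in $z$. On the support of $\chi_l$ we have $q\le9T_l$. There, by \eqref{counter}, the functions $p/T_l$ and $q/T_l$ have gradients $\lesssim T_l^{-1/2}$ and Hessians $\lesssim T_l^{-1}$. So each component of $\Theta$, without its factor $2^{-l}$, has value $\lesssim T$, gradient $\lesssim\sqrt T$ and Hessian $\lesssim1$. Since $\|\nabla u\|\lesssim T^{-1/2}$ and $\|\nabla^2u\|\lesssim T^{-1}$, its product with $u$ has Hessian $\lesssim1$. The factors $2^{-l}$ are summable. Hence we can take $L_0\lesssim1$, uniformly in $D$, and $F_J'$ is $2L_0$-Lipschitz for $\eta\le1$.

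For $\alpha=(j,i)$ and $(p',q')\in\Omega_\alpha$, consider
\[
\sigma=260\Big[\frac q{q'}-1-\log\frac q{q'}\Big]+2500\,\Lambda\sum_{\substack{1\le l\le D\\T_l\ge2^j}}4^{-l}T_l\Big[1-\chi_l\cos\frac{p-p'}{T_l}\Big].
\]
Expanding the cosines writes $\sigma$ as $\la a_\alpha(p',q'),\Theta\ra$, with $a_\alpha$ continuous.

Let $(p',q')=(p(z'),q(z'))$. The coefficients of the first three components are $\lesssim\Lambda$, and those of the $l$th pair are $\lesssim2^{-l}\Lambda$. So $\|a_\alpha(p',q')\|\lesssim\Lambda$. Every bracket is nonnegative. Every bracket vanishes at $z'$, because $q'\le2^{j+3}\le8T_l$ for the indices in the sum.

Now let $z\in\supp\theta_\beta$, where $\beta\ne\alpha$ has the color of $\alpha$. In the first case of \eqref{apart}, the first bracket is at least $1/20$, so $\sigma(z)\ge13$. In the second case, $\delta=|p(z)-p'|$ lies in $[2^{j-1},T]$. Let $l\ge1$ be the least index with $T_l\ge2\delta$. It occurs in the sum. Also $T_{l-1}=4^{l-1}\Lambda^{2^{l-1}-1}\le2\delta$, so
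\[
T_l\le16\,\Lambda\,4^{-l}\,T_{l-1}^2\le64\,\Lambda\,4^{-l}\delta^2.
\]
Since $\delta/T_l\le\frac12$, the $l$th bracket is at least $1-\cos(\delta/T_l)\ge\delta^2/(3T_l^2)$. Therefore $\sigma(z)\ge2500/192>13$.

We have a separator of dimension $2D+3\le m-9$ and size $\Lambda\le8N^{1/(2^D-1)}$. The bound \eqref{reduce} for $\EL_N$ gives the result.
\end{proof}

\subsection{A Separator for Smooth Maps}

The second separator places the cells along Hilbert's curve \cite{Sag}. That curve orders the points of a dyadic square grid so that aligned blocks of $4^i$ consecutive points fill squares of side $2^i$, and consecutive blocks are adjacent. Thus there are distinct points $\Gamma(1),\dots,\Gamma(6T)\in\mathbb Z^2$ with
\begin{equation}\label{hilbert}
\|\Gamma(k)-\Gamma(k')\|^2\lesssim|k-k'|.
\end{equation}

\begin{proof}[Proof of Theorem \ref{lower} iii)]
Label the cell $\alpha=(j,i)$ by $n_\alpha=2^j(2i+1)$. The labels are distinct. By \eqref{cell},
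\begin{equation}\label{label}
|n_\alpha-2p|\le2q\quad\text{on }\supp\theta_\alpha,
\end{equation}
so $n_\alpha\le6T$. Put $\Gamma_\alpha=\Gamma(n_\alpha)$. Let $\Theta$ consist of the four vectors
\[
\Xi\sum_{\beta\text{ of color }\kappa}\theta_\beta\,\big(1,\Gamma_\beta,\|\Gamma_\beta\|^2\big)\in\RR^4\qquad(\kappa=1,\dots,4),
\]
where $\Xi>0$ is a constant. For $\alpha$ of color $\kappa$, the function
\[
\sigma_\alpha=13\sum_{\beta\text{ of color }\kappa}\theta_\beta\,\|\Gamma_\beta-\Gamma_\alpha\|^2
\]
equals $\la a_\alpha,\Theta\ra$ for a constant vector $a_\alpha$. Take $\Xi$ so large that all $\|a_\alpha\|\le1$. Since distinct points of $\mathbb Z^2$ are at distance at least $1$, this is a separator of dimension $16\le m-9$ and size $1$. Here $L_0$ may be large, and we must show that $F_J$ is nevertheless $L_1$-smooth with $L_1\lesssim1$.

The vector $w_{\alpha,z'}$ now depends only on $\alpha$; call it $w_\alpha$. We claim that, if $w_\alpha$ is active at $z'$, then
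\begin{equation}\label{quad}
u(z)\,\sigma_\alpha(z)\lesssim\delta^2\qquad\text{for all }z,\text{ where }\delta=\|z-z'\|.
\end{equation}
We may assume that $u(z)\ne0$ and that $z\in\supp\theta_\beta$ for some $\beta\ne\alpha$ of the same color.

Suppose that (R3) holds at $z'$. Then $\zeta(z')>5$ by \eqref{near}, while $\zeta(z)<4$. So $\delta^2\ge T$, and \eqref{hilbert} gives \eqref{quad}.

Suppose that (R1) holds at $z'$, and let $\bar q=\max\{q(z),q(z')\}$. By \eqref{counter}, $\sqrt q$ has Lipschitz constant $\lesssim1$. Integrating $\nabla p$ along the segment then gives
\[
|p(z)-p(z')|\lesssim\delta\big(\sqrt{\bar q}+\delta\big).
\]
In the first case of \eqref{apart}, $\sqrt{\bar q}\lesssim\big|\sqrt{q(z)}-\sqrt{q(z')}\big|\lesssim\delta$. In the second case, $\bar q\le16|p(z)-p(z')|\lesssim\delta(\sqrt{\bar q}+\delta)$. So $\bar q\lesssim\delta^2$ in both cases. By \eqref{label},
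\[
|n_\alpha-n_\beta|\le2|p(z)-p(z')|+4\bar q\lesssim\delta^2.
\]
Now \eqref{hilbert} gives \eqref{quad}.

By \eqref{quad}, the nonnegative function $u\sigma_\alpha$ and its gradient vanish at $z'$. The five functions $\psi$ have gradients with Lipschitz constants $\lesssim1$. Hence there is an absolute constant $c_1$ such that
\[
\la w,\Delta_\Phi(z,z')\ra\le c_1\|z-z'\|^2\qquad\text{for every $w$ active at $z'$}.
\]
Let $\mathbf e\in\RR^{m-1}$ have entries $1$ at the five functions $\psi$ and $0$ elsewhere. Then $\la w,\mathbf e\ra=1$ for every active $w$. For $\eta\le\min\{1,1/L_0\}$ we obtain
\[
\|x-x'\|^2\big(c_1\mathbf e,\ \sqrt5\,c_1+1\big)-\Delta_{F_J}(x,x')\in K(F_J(x')).
\]
Indeed, the linear inequalities that define this cone hold by the previous estimate. The remaining inequality holds because $\sqrt5\,c_1+1-\eta L_0/2\ge\eta(\sqrt5\,c_1+L_0/2)$. So $F_J$ is $L_1$-smooth with $L_1=2\|(c_1\mathbf e,\sqrt5\,c_1+1)\|$. The bound \eqref{reduce} with $\Lambda=1$ completes the proof.
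\end{proof}

\section{Final Remarks}\label{s7}

Under (A4), a variable inequality has the same solutions as the inequality for the fixed cone $K(F(x^*))$. Proposition \ref{const} and Theorem \ref{lower} show that it can still require quadratically more oracle calls than a smooth convex inequality for a constant cone. Ignorance of that cone is not the cause, since $K$ and $F(x^*)$ are fixed in advance in Proposition \ref{resist}. The cause is that each scalarization $\la w,F\ra$ has to lie above its tangent only at the points where $w$ belongs to the dual cone.

Several questions remain. We have not tried to minimize the number $25$, and we do not know the optimal dependence on $L$ for $2\le m<25$. For Lipschitz Jacobians and fixed $m$, we do not know whether the factor $N^{-1/(2^D-1)}$ in Theorem \ref{lower} ii) can be removed. The lower bounds are proved for deterministic methods only. Finally, it would be useful to attain \eqref{rate} with steps as cheap as the projections of Algorithms $R$ and $S$.

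\end{document}
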